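# Approximating a linear threshold function to relative error $\epsilon$ can require weights $n^{\Omega(1/\sqrt{\epsilon})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio proved that every linear threshold function on $n$ Boolean variables is within additive error $\epsilon$ of one with integer weights at most $\sqrt n\cdot F(\epsilon)$, where $F$ depends only on $\epsilon$. We show that this theorem has no multiplicative analogue. When error is measured relative to the number of satisfying assignments, weights $n^{\Omega(1/\sqrt\epsilon)}$ can be necessary, for any $1/n\le\epsilon\le10^{-4}$. In particular, no bound of the form $\mathrm{poly}(n)\cdot F(\epsilon)$ holds.

For approximators that err on one side only, the lower bound rises to $n^{\Omega((\log n)/\epsilon)}$ when $n^{-1/2}\le\epsilon\le10^{-4}$. This is optimal up to a factor $\log n$ in the exponent: every linear threshold function has one-sided relative approximators, from either side, of weight $n^{O((\log^2n)/\epsilon)}$.

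As an application, we show that Dyer's rounding of knapsack instances must lose a polynomial factor. For some instances, every relaxation to a single inequality with polynomially bounded integer weights has $n^{\Omega(1)}$ times too many solutions.

## 1. Introduction

A *linear threshold function* (LTF) is a Boolean function whose satisfying assignments form a set
$$H(w,\theta)=\{x\in\{0,1\}^n: w\cdot x\le\theta\}$$
with $w\in\mathbf R^n$ and $\theta\in\mathbf R$. We identify the function with this set. Its *weight* is the least $W$ for which it can be written as $H(v,\theta)$ with integers $|v_i|\le W$. Exact representation never needs weight above $2^{O(n\log n)}$ [15], and it sometimes needs $2^{\Omega(n\log n)}$ [11].

Approximation is much cheaper. Servedio [16] showed that weight $\sqrt n\cdot2^{\tilde O(1/\epsilon^2)}$ suffices if $\epsilon2^n$ inputs may be misclassified, and that the factor $\sqrt n$ is necessary. The dependence on $\epsilon$ was improved in [7] and then in [6], which gives $\sqrt n\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$.

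The first application in [16] is to counting knapsack solutions: replace the instance by a low-weight one and count by dynamic programming. The resulting estimate is additive, so it says nothing about an instance with fewer than $\epsilon2^n$ solutions. A multiplicative estimate calls for a different notion of distance, one that has also been adopted in property testing [4, 5].

We call an LTF $B$ a *relative $\epsilon$-approximator* for $A$ if $|A\triangle B|\le\epsilon|A|$. It is *inner* if $B\subseteq A$ and *outer* if $B\supseteq A$.

**Question:** What weight does a relative $\epsilon$-approximator need? Is $\mathrm{poly}(n)\cdot F(\epsilon)$ enough, for some function $F$?

Two earlier results suggest that it might be. Dyer [8] showed that every LTF $A$ lies inside an LTF of weight $O(n^2)$ with at most $(n+1)|A|$ points. Long and Servedio [14] studied approximation on a Hamming ball of constant radius, which is a very sparse domain. There the weights are exponential in a power of $1/\epsilon$, but independent of $n$.

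### 1.1. Our results: the exponent of $n$ depends on the error.

The answer to the second part of the question is no. Throughout the paper, $n$ is larger than an absolute constant and $c>0$ is an absolute constant.

**Theorem 1** *For every $1/n\le\epsilon\le10^{-4}$ there is an LTF on $n$ variables all of whose relative $\epsilon$-approximators have weight at least $n^{c/\sqrt\epsilon}$.*

With one-sided error, polynomial weights fail even for constant $\epsilon$. For outer approximators they fail even when $\epsilon$ is an arbitrarily large constant.

**Theorem 2** *(a) For every $n^{-1/2}\le\epsilon\le10^{-4}$ there is an LTF on $n$ variables all of whose inner relative $\epsilon$-approximators have weight at least $n^{c(\log n)/\epsilon}$.*

*(b) For every $n^{-1/2}\le\epsilon\le n^{1/400}$ there is an LTF on $n$ variables all of whose outer relative $\epsilon$-approximators have weight at least $n^{c(\log n)/\log(1+\epsilon)}$.*

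Both theorems are proved in Section 3, from a single construction. In Section 4 we show that for constant $\epsilon$, quasipolynomial weights always suffice.

**Theorem 3** *Let $A$ be any LTF on $n$ variables and let $0<\epsilon\le1$.*

*(a) $A$ has an inner and an outer relative $\epsilon$-approximator of weight $n^{O((\log^2n)/\epsilon)}$.*

*(b) $A$ has a relative $\epsilon$-approximator of weight $n^{O((\log n\log\log n)/\epsilon)}$.*

Thus for $n^{-1/2}\le\epsilon\le10^{-4}$, a one-sided approximator needs between $\Omega(\epsilon^{-1}\log^2n)$ and $O(\epsilon^{-1}\log^3n)$ bits per weight in the worst case. For two-sided error our bounds are further apart. We do not determine whether polynomial weight suffices for each fixed $\epsilon$.

We know of no earlier lower bound that rules out $\mathrm{poly}(n)\cdot F(\epsilon)$, and of no earlier subexponential upper bound for small relative error. Applying [6] with additive error $\epsilon|A|/2^n$ gives nothing beyond exact representation once $|A|\le2^{n/2}$.

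### 1.2. Application.

Dyer's algorithm samples from an outer approximator and rejects the points outside $A$, so it pays for the ratio $|B|/|A|$. In Section 5 we deduce that with weights at most $n^K$, this ratio is $n^{\Omega(1/K)}$ on some instances, however the rounding is done.

## 2. Preliminaries

We identify $x\in\{0,1\}^n$ with a set of *items*, and write $v(x)$ for $v\cdot x$. The symbol $\log$ means $\log_2$.

We use four tools. None is essentially new, but the versions we need have short proofs. The first lets us sort the weights of an approximator.

**Lemma 4** *Let $A=H(w,T)$ with $w_1\le\dots\le w_n$, and let $B=H(v,\theta)$. Let $B'=H(v',\theta)$, where $v'$ is the nondecreasing rearrangement of $v$. Then $|A\setminus B'|\le|A\setminus B|$ and $|B'\setminus A|\le|B\setminus A|$.*

**Proof:** Exchange $v_i$ and $v_j$, where $i<j$ and $v_i>v_j$. This preserves $|B|$, and only replaces some sets $Y\cup\{j\}$ by the corresponding sets $Y\cup\{i\}$. If the former is in $A$, so is the latter. Hence $|A\cap B|$ does not decrease. Repeat until $v$ is sorted. ■

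The second tool compares the uniform distribution on an LTF with a product distribution. Chen, Ma, Mao and Zhang [3] use the same "balanced tilt" for knapsack counting, with a sharper polynomial factor.

**Lemma 5** *For every nonempty $A=H(w,T)$ there is a product distribution $\nu$ with $\nu(x)\ge1/(4n^2|A|)$ for all $x\in A$. If $w\ge0$, its marginals $p_i=\Pr_\nu[x_i=1]$ are at most $1/2$.*

**Proof:** If $|A|\ge2^{n-1}$, take the uniform distribution. Otherwise, by continuity there is a $\lambda>0$ for which the distribution $\nu(x)\propto e^{-\lambda w\cdot x}$ has $\nu(A)=1/2$.

Let $\partial$ be the set of points outside $A$ that have a neighbor in $A$, so $|\partial|\le n|A|$. Draw $x,x'$ independently from $\nu$ and change $x$ into $x'$ one coordinate at a time. Every point on the way has distribution $\nu$. With probability $1/4$ we have $x\in A$ and $x'\notin A$, and then one of the $n$ points after $x$ lies in $\partial$. So $\nu(\partial)\ge1/(4n)$, and some point of $\partial$ has mass at least $1/(4n^2|A|)$. Every point of $A$ has at least the mass of that point. ■

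The third tool is an inverse Littlewood–Offord inequality of the kind proved by Arak [1]. The last step of the proof is the Riesz product proof of Chang's lemma [2].

**Lemma 6** *Let $\nu$ be a product distribution with marginals $p_i\le1/2$, and let $u\in\mathbf Z^n$. Suppose that $u\cdot x$ takes some value with probability at least $\rho>0$. Then there are sets $X\subseteq[n]$ and $\Gamma\subseteq\{u_i:i\notin X\}$ with*
$$\sum_{i\in X}p_i\le4\ln(2/\rho),\qquad|\Gamma|\le8\ln(2/\rho),$$
*such that every $u_i$ with $i\notin X$ is a $\{-1,0,1\}$-combination of the elements of $\Gamma$.*

**Proof:** Put $\psi(\xi)=\sum_ip_i(1-\cos2\pi u_i\xi)$. For $p\le1/2$ we have $|1-p+pe^{\mathrm i\phi}|^2\le1-p(1-\cos\phi)$. Fourier inversion therefore gives $\rho\le\int_0^1e^{-\psi(\xi)/2}d\xi$. It follows that
$$G=\{\xi\in[0,1]:\psi(\xi)\le2\ln(2/\rho)\}$$
has measure at least $\rho/2$. Write $\mathbf E_G$ for the average over $G$, and let $X=\{i:\mathbf E_G\cos2\pi u_i\xi<1/2\}$. Then $\frac12\sum_{i\in X}p_i\le\mathbf E_G\psi\le2\ln(2/\rho)$.

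Let $\Gamma$ be a maximal subset of $\{u_i:i\notin X\}$ with no nontrivial vanishing $\{-1,0,1\}$-combination. Maximality gives the spanning property. By the choice of $\Gamma$, the positive function $R(\xi)=\prod_{\gamma\in\Gamma}(1+\frac12\cos2\pi\gamma\xi)$ has integral 1. Jensen's inequality then gives $\mathbf E_G\ln R\le\ln(2/\rho)$.

On the other hand, concavity gives $\ln(1+z/2)\ge\frac12\ln\frac34+\frac z2\ln3$ on $[-1,1]$. The right side exceeds $1/8$ at $z=1/2$, so $\mathbf E_G\ln R\ge|\Gamma|/8$. ■

The last tool is the determinant argument of [15], as extended in Claim 9 of [16].

**Lemma 7** *Suppose that $u_i=a_i\cdot\gamma$ for all $i$, where $a_i\in\{-1,0,1\}^D$ and $\gamma\in\mathbf R^D$. Let $\emptyset\ne\mathcal Y\subseteq\{0,1\}^n$, and let $\Delta$ be the largest absolute value of a minor of the matrix with rows*
$$\Big(\sum_{i\in x}a_i,\ 1,\ \mathbf 1[u\cdot x>\tau]\Big),\qquad x\in\mathcal Y.$$
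*Then some LTF of weight at most $D\Delta$ agrees with $H(u,\tau)$ on $\mathcal Y$.*

**Proof:** For each $x\in\mathcal Y$, require $\gamma'\cdot\sum_{i\in x}a_i-\theta$ to be at most 0 if $u\cdot x\le\tau$, and at least 1 otherwise. A positive multiple of $(\gamma,\tau)$ satisfies this system in the unknowns $(\gamma',\theta)$.

A minimal face of the feasible region contains a point obtained by setting some unknowns to zero and solving a nonsingular system of tight constraints. Multiply this point by the absolute value of the determinant. It stays feasible, and by Cramer's rule its entries become integers of magnitude at most $\Delta$. Use the weights $a_i\cdot\gamma'$. ■

## 3. The lower bounds

The classical way to force large weights is a chain of constraints, each making one weight a multiple of the previous one. Under additive error only the start of such a chain matters, because each link is visible on exponentially fewer inputs than the one before.

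We cancel this decay with special items called *keys*. Each class of keys exposes one link, and the classes are sized so that every link accounts for the same share of the solutions. There is room for $\Theta((\log n)/\alpha)$ links if the decay per link is $e^{\alpha}$.

### 3.1. The construction.

Let $k=\lfloor n^{1/10}\rfloor$ and $M=2\lfloor n/4\rfloor$. The construction has two parameters, $h\in\{2,k\}$ and $\alpha\in[n^{-1/2},(\ln n)/100]$. Put
$$t=\frac{\alpha M}k,\qquad m=\Big\lfloor\frac{\ln n}{10\alpha}\Big\rfloor\ge10,\qquad M_\ell=M+\ell t\quad(0\le\ell\le m).$$
Whenever we choose $\alpha$, we increase it by a factor $1+o(1)$ so that $t$ is an even integer. Note that $t\ge2k$ and $M_m=(1+o(1))M$.

If $P\le P'$ are both $(1+o(1))M$ and $j\le2$, then
$$\binom{P'}k=\binom Pk e^{(1+o(1))k(P'-P)/M},\qquad\binom P{k-j}=(1+o(1))\Big(\frac kM\Big)^j\binom Pk.\tag1$$
Define
$$Z=\frac M{km}\binom Mk,\qquad S_\ell=\Big\lceil Z\Big/\binom{M_\ell}k\Big\rceil\quad(1\le\ell\le m).$$
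We have $M/(km)\ge n^{2/5-o(1)}$, and (1) gives $\binom{M_m}k\le n^{1/10+o(1)}\binom Mk$. Consequently
$$S_\ell\ge2k,\qquad Z\le S_\ell\binom{M_\ell}k\le2Z,\qquad S:=\sum_\ell S_\ell\le\frac{2M}k.\tag2$$

Let $\beta=2k^2$. The items, each with a number $\phi_i$, are as follows.

- There are $M$ *ordinary items of level* 0, with $\phi_i=0$.
- For $1\le\ell\le m$, there are $t$ *ordinary items of level* $\ell$, with $\phi_i=\beta^\ell$.
- For $1\le\ell\le m$, there are $S_\ell$ *keys of class* $\ell$, with $\phi_i=-(h+\frac12)\beta^\ell$.

Let $A$ consist of all sets of at most $k$ of these items, together with the $(k+1)$-sets $x$ that have $\phi(x)\le0$. This is an LTF, with weights $w_i=\Lambda+\phi_i$ and threshold $(k+1)\Lambda$ for large $\Lambda$. We have used fewer than $n$ items. The remaining items get weights above the threshold, so they occur in no solution.

Since $\beta>k(k+\frac12)$ and $\beta\ge2k$, we have two facts.

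**(F1)** A $(k+1)$-set is not in $A$ if it contains an item of level $\ell\ge1$ but no key of class $\ell$ or higher.

**(F2)** A key of class $\ell$ together with $k$ ordinary items of level at most $\ell$ is in $A$, provided that at most $h$ of them have level $\ell$.

**Claim 8** $|A|\le50mZ$.

**Proof:** By (1) and (2), $\binom{M_\ell+S}k\le20\binom{M_\ell}k$. The solutions of size at most $k$ number at most $2\binom{M_m+S}k\le40Z$. By (F1), those of size $k+1$ with no key number at most $\binom M{k+1}\le mZ$. Also by (F1), those of size $k+1$ whose highest key class is $\ell$ number at most $S_\ell\binom{M_\ell+S}k\le40Z$. Add these up and use $m\ge10$. ■

Now let $B=H(v,\theta)$ be a relative $\epsilon$-approximator for $A$ with integers $|v_i|\le W$. List the items in nondecreasing order of $w_i$. By Lemma 4 we may assume that $v$ is nondecreasing in this order. If $B$ was inner or outer, it remains so.

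Split each level into a lower and an upper half. Let $\bar v_\ell$ be the largest $v$-weight in the lower half of level $\ell$, so that $\bar v_0\le\bar v_1\le\dots\le\bar v_m$. Given $L\ge2$ and $z\le\bar v_1$, call an index $\ell\in\{1,\dots,m-1\}$ *slow* if
$$\bar v_{\ell+1}-z\le L(\bar v_\ell-z).$$
An *error of class $\ell$* is a set in $A\triangle B$ that contains exactly one key, of class $\ell$.

**Claim 9** *If every slow $\ell$ gives at least $200\epsilon Z$ errors of class $\ell$, then $2W\ge L^{m/2}$.*

**Proof:** By Claim 8 there are at most $50\epsilon mZ$ errors, so at most $m/4$ indices are slow. At least $m/2+1$ are not. The integers $d_\ell=\bar v_\ell-\bar v_1$ are nonnegative and nondecreasing. If $\ell$ is not slow then $d_{\ell+1}>Ld_\ell$, because $z\le\bar v_1$. Hence $2W\ge d_m\ge L^{m/2}$. ■

### 3.2. Proof of Theorem 1.

Take $h=2$, $\alpha=80\sqrt\epsilon<1$, $L=2$ and $z=\bar v_0$. Suppose that $\ell$ is slow, which means that $\bar v_{\ell+1}+\bar v_0\le2\bar v_\ell$. Let $Y$ consist of a key of class $\ell$ and $k-2$ ordinary items of level below $\ell$.

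**Case I:** $v(Y)+2\bar v_\ell>\theta$. Add to $Y$ any two items from the upper half of level $\ell$. The result is outside $B$, and it is in $A$ by (F2). This gives $\binom{t/2}2\ge t^2/10$ errors, each of which determines $Y$.

**Case II:** $v(Y)+2\bar v_\ell\le\theta$. Add to $Y$ one item from the lower half of level $\ell+1$ and one new item from the lower half of level 0. The result is in $B$, and it is outside $A$ by (F1). This gives at least $(t/2)(M/2-k)\ge kt^2/10$ errors, each of which arises from at most $k$ sets $Y$.

By (1) and (2), the number of errors of class $\ell$ is therefore at least
$$S_\ell\binom{M_{\ell-1}}{k-2}\frac{t^2}{10}\ \ge\ S_\ell\binom{M_\ell}k\frac{k^2t^2}{30M^2}\ \ge\ \frac{\alpha^2Z}{30}\ \ge\ 200\epsilon Z.$$
Claim 9 gives $2W\ge2^{m/2}=n^{\Omega(1/\sqrt\epsilon)}$. ■

### 3.3. Proof of Theorem 2.

A one-sided approximator must be right on every point of one side, however atypical. We use this to make each link of the chain worth a power of $n$. In both parts, $h=k$.

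**Part (a).** Here $B\subseteq A$. Let $q$ be the $v$-weight of the $k$-th item of level 0. Take $\alpha=2400\epsilon<1$, $L=k$ and $z=\theta-kq$. By (F1), the first $k$ items of level 0 and the first item of level 1 form a set outside $B$. Hence $kq+\bar v_1>\theta$, so $z\le\bar v_1$ as required.

Let $s_\ell$ be the $v$-weight of the $k$-th key of class $\ell$. By (F1), the first $k$ keys of class $\ell$ and the first item of level $\ell+1$ form a set outside $B$. Thus $ks_\ell+\bar v_{\ell+1}>\theta$, that is,
$$\bar v_{\ell+1}-z>k(q-s_\ell).$$
If $\ell$ is slow, it follows that $\bar v_\ell-z>q-s_\ell$, or equivalently
$$s_\ell+\bar v_\ell+(k-1)q>\theta.$$

Now take a key of class $\ell$ other than the first $k$, and an item from the upper half of level $\ell$. Add $k-1$ ordinary items of level below $\ell$, avoiding the first $k$ items of level 0. The resulting set is outside $B$ by the last inequality, and in $A$ by (F2). The number of these errors is at least
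$$\frac{S_\ell}2\cdot\frac t2\binom{M_{\ell-1}-k}{k-1}\ \ge\ S_\ell\binom{M_\ell}k\frac{kt}{12M}\ \ge\ \frac{\alpha Z}{12}\ \ge\ 200\epsilon Z.$$
Claim 9 gives $2W\ge k^{m/2}=n^{\Omega((\log n)/\epsilon)}$.

**Part (b).** Here $B\supseteq A$. Take $\alpha=3\ln(1+200\epsilon)$, which lies in the permitted range, and take $L=\sqrt k$ and $z=\bar v_0$. Let $\ell$ be slow and let $b$ be a key of class $\ell$. By (F2), $b$ and any $k$ items from the upper half of level $\ell$ form a set in $B$. Hence
$$v_b+k\bar v_\ell\le\theta.\tag3$$

Let $Y$ be a uniformly random $k$-subset of the first $M_\ell+t/2$ ordinary items. Call $Y$ *typical* if it has at least $k/3$ items in the lower half of level 0, and at most $\sqrt k/3$ items in levels $\ell$ and $\ell+1$ together.

The first condition fails with probability $e^{-\Omega(k)}$, by Hoeffding's bound for sampling without replacement [12]. With $j=\lceil\sqrt k/3\rceil$, the second fails with probability at most $\binom kj(2t/M)^j\le(2e\alpha/j)^j$. So $Y$ is typical with probability at least $1-n^{-2}$.

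Since $\ell$ is slow, a typical $Y$ satisfies
$$v(Y)\le k\bar v_\ell-\frac k3(\bar v_\ell-\bar v_0)+\frac{\sqrt k}3(\bar v_{\ell+1}-\bar v_0)\le k\bar v_\ell.$$
By (3), $Y\cup\{b\}\in B$. By (F1), at most $\binom{M_\ell}k$ of these sets lie in $A$. Summing over $b$ and using (1), the number of errors of class $\ell$ is at least
$$S_\ell\left[(1-n^{-2})\binom{M_\ell+t/2}k-\binom{M_\ell}k\right]\ \ge\ (e^{\alpha/3}-1)Z\ \ge\ 200\epsilon Z.$$
Claim 9 gives $2W\ge k^{m/4}$. Since $\alpha=O(\log(1+\epsilon))$, this is the stated bound. ■

## 4. Proof of Theorem 3

The plan is to move the weights into the span of $O((\log^2n)/\epsilon)$ numbers and then apply Lemma 7. We first round the weights as coarsely as the error allows. At that granularity many solutions have the same total weight, so Lemma 6 handles all items outside a set $X$. A typical solution contains only $O(\log n)$ items of $X$, and this lets us merge them into few groups.

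Put $\eta=\epsilon/3$. We may assume that $\eta\ge1/n$, since otherwise the exact bound of [15] suffices. We may also assume that $A\ne\emptyset$. After complementing variables and perturbing the weights, $A=H(w,T)$ where all $w_i>0$ and all subset sums are distinct. Order the points of the cube by their sums $T_1<\dots<T_{2^n}$.

### 4.1. Rounding to the critical granularity.

**Lemma 10** *Let $1\le a<b\le2^n$ satisfy $b\le6a$ and $b-a\ge b/(3n)$. There are an LTF $A_1=H(u,\tau)$ with $u\in\mathbf Z_{\ge0}^n$, a set $X\subseteq[n]$, and a set $\Gamma\subseteq\{u_i:i\notin X\}$ of size $O(\log n)$, such that:*

*(i) $A_1$ contains the first $a$ points and is contained in the first $b-1$;*

*(ii) each $u_i$ with $i\notin X$ is a $\{-1,0,1\}$-combination of $\Gamma$;*

*(iii) $\sum_{x\in A_1}2^{|x\cap X|}\le n^{19}|A_1|$.*

**Proof:** Let $\delta=(T_b-T_a)/n$, $u_i=\lfloor w_i/\delta\rfloor$ and $\tau=T_a/\delta$. Every $x$ satisfies $w\cdot x/\delta-n<u\cdot x\le w\cdot x/\delta$, which gives (i).

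On the points numbered $a+1,\dots,b$, the integer $u\cdot x$ lies in $(\tau-n,\tau+n]$. So at least $(b-a)/(2n)$ of these points share one value. Let $\nu$ be the distribution that Lemma 5 gives for $H(w,T_b)$. Under $\nu$, this value has probability at least
$$\frac{b-a}{2n}\cdot\frac1{4n^2b}\ge\rho:=\frac1{24n^4}.$$
Lemma 6 supplies $X$ and $\Gamma$ satisfying (ii). Finally,
$$\sum_{x\in A_1}2^{|x\cap X|}\le4n^2b\prod_{i\in X}(1+p_i)\le24n^2|A_1|\,(2/\rho)^4\le n^{19}|A_1|.\qquad■$$

### 4.2. Grouping the remaining items.

The next step adapts the grouping technique of bin packing [9, 13]. Grouping of sorted weights is also used in [14].

**Lemma 11** *Let $A_1,u,\tau,X$ be as in Lemma 10. There are vectors $0\le u^-\le u\le u^+$ that agree with $u$ outside $X$, take $O((\log^2n)/\eta)$ distinct values on $X$, and satisfy*
$$|H(u^+,\tau)|\ge(1-\eta)|A_1|,\qquad|H(u^-,\tau)|\le(1+\eta)|A_1|.$$

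**Proof:** Number the items of $X$ as $1,2,\dots$ in nondecreasing order of $u_i$. Let $J=2\lceil50(\log n)/\eta\rceil$. Leave the first $J$ items alone. For each $s\ge0$, cut the range $(J2^s,J2^{s+1}]$ into $J$ consecutive groups of size $2^s$, stopping when $X$ is exhausted. Let $u_i^-$ and $u_i^+$ be the smallest and largest weights in the group of $i$. Each vector takes $O(J\log n)$ values on $X$.

Let $F$ be the union of the first groups of all the ranges. Define $\sigma(x)$ by deleting the items of $x\cap F$ and replacing every other item $i$ of range $s$ by $i-2^s$. Each moved item lands in the preceding group, so
$$\sigma(A_1)\subseteq H(u^+,\tau),\qquad\sigma(H(u^-,\tau))\subseteq A_1.\tag4$$
Moreover, $x$ is determined by $\sigma(x)$ and $x\cap F$. In particular, $\sigma$ is injective on sets that miss $F$.

Let $x$ be uniform on either $A_1$ or $H(u^-,\tau)$. Replacing an item by a lighter one preserves membership, so $\Pr[i\in x]$ is nonincreasing along $X$. Compare the first group of range $s$ with the $J2^{s-1}$ items just before it, and sum over $s$. This gives
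$$\mathbf E|x\cap F|\le\frac2J\,\mathbf E|x\cap X|.\tag5$$

First let $x$ be uniform on $A_1$. By (iii) and Jensen's inequality, $\mathbf E|x\cap X|\le19\log n$. So by (5), $x$ meets $F$ with probability at most $\eta$. Now (4) gives the bound for $u^+$.

Next let $x$ be uniform on $A'=H(u^-,\tau)\supseteq A_1$. By (4) and (iii),
$$\sum_{x\in A'}\frac{2^{|x\cap X|}}{(2n)^{|x\cap F|}}=\sum_{x\in A'}\frac{2^{|\sigma(x)\cap X|}}{n^{|x\cap F|}}\le\Big(1+\frac1n\Big)^n\sum_{y\in A_1}2^{|y\cap X|}\le n^{20}|A'|.$$
Jensen's inequality gives $\mathbf E|x\cap X|-\log(2n)\,\mathbf E|x\cap F|\le20\log n$. Combining this with (5),
$$\mathbf E|x\cap F|\le\frac{20\log n}{J/2-\log(2n)}\le\frac\eta2.$$
By (4), $(1-\eta/2)|A'|\le|A_1|$, which gives the bound for $u^-$. ■

### 4.3. One-sided approximators.

Let $N=|A|$. We apply Lemmas 10 and 11 twice.

- For the outer approximator, take $a=N$ and $b=\lfloor(1+\eta)N\rfloor+1$, and use $H(u^-,\tau)$. It contains $A$ and has at most $(1+\eta)^2N\le(1+\epsilon)N$ points.
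- For the inner approximator, take $a=\lceil(1-\eta)N\rceil$ and $b=N+1$, and use $H(u^+,\tau)$. It lies in $A$ and has at least $(1-2\eta)N$ points.

In both cases $a\ge N/2$, $b\le3N$ and $b-a>\eta N$, so Lemma 10 applies if $b\le2^n$. If $b>2^n$, the whole cube is an approximator of the required kind.

Let $\gamma\in\mathbf R^D$ list the elements of $\Gamma$, followed by the distinct rounded weights on $X$. Then $D\le n$ and $D=O((\log^2n)/\epsilon)$. Each rounded weight is $a_i\cdot\gamma$ with $a_i\in\{-1,0,1\}^D$. For $i\notin X$ the vector $a_i$ is supported on the first $|\Gamma|$ coordinates, and for $i\in X$ it is a unit vector in one of the others.

Apply Lemma 7 with $\mathcal Y=\{0,1\}^n$. A determinant is at most the product of the $\ell_1$-norms of its rows, so $\Delta\le(nD+2)^{D+2}=n^{O(D)}$. This proves part (a).

### 4.4. Two-sided approximators.

Let $A_2=H(u^+,\tau)$ be the inner approximator above. We save in Lemma 7 by dropping the constraints for sets with many items of $X$. We must then check that the new LTF does not accept a large number of these sets.

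**Claim 12** *Let $r=21\log n$. There is an $R=O(\log n)$, with $R\ge r$, for which the following holds. If at least a quarter of the points of a nonempty LTF $B$ have $|x\cap X|\le r$, then at most $|B|/n^2$ of them have $|x\cap X|>R$.*

**Proof:** Take $\nu$ from Lemma 5 for $B$, and let $\pi=\sum_{i\in X}p_i$. Then
$$\frac{2^{-r}}{16n^2}\le\mathbf E_\nu2^{-|x\cap X|}\le e^{-\pi/2},$$
so $\pi=O(\log n)$. By Markov's inequality, the fraction of $B$ with $|x\cap X|>R$ is at most $4n^2\,2^{-R}\,\mathbf E_\nu2^{|x\cap X|}\le4n^22^{-R}e^\pi$. This is at most $n^{-2}$ for a suitable $R=O(\log n)$. ■

Apply Lemma 7 to $A_2$ with $\mathcal Y=\{x:|x\cap X|\le R\}$. After dividing the first $|\Gamma|$ columns by $n$, every row has $\ell_1$-norm at most $|\Gamma|+R+2=O(\log n)$. We obtain an LTF $B$ that agrees with $A_2$ on $\mathcal Y$ and has weight at most
$$D\cdot n^{|\Gamma|}\cdot O(\log n)^{D+2}=n^{O((\log n\log\log n)/\epsilon)}.$$

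Join generic real representations of $A_2$ and $B$ by a segment in $\mathbf R^{n+1}$. Every LTF along the segment agrees with $A_2$ on $\mathcal Y$. Representations with two cube points on the boundary lie in finitely many subspaces of codimension 2, so the segment avoids them. Hence the number $Q$ of accepted points outside $\mathcal Y$ changes by one at a time.

By Lemma 10(iii) and Markov's inequality, at least $(1-1/n)|A_2|$ points of $A_2$ have $|x\cap X|\le r$. So whenever $Q\le2|A_2|$, Claim 12 applies and gives $Q\le3|A_2|/n^2$. The condition $Q\le2|A_2|$ holds at the start, and the stronger bound ensures that it survives each change. Thus $Q\le3|A_2|/n^2$ at both ends, and
$$|A\triangle B|\le|A\setminus A_2|+|A_2\triangle B|\le2\eta N+6N/n^2\le\epsilon N.$$
This proves part (b), and with it Theorem 3. ■

## 5. Application to rounding in approximate counting

Dyer [8] counts the solutions of a knapsack instance $A=H(w,T)$ by passing to $B=H(v,n^2)$, where $v_i=\lfloor n^2w_i/T\rfloor$ and items heavier than $T$ are discarded. He shows that $A\subseteq B$ and $|B|\le(n+1)|A|$. Dynamic programming then counts $B$ and samples from it, and about $|B|/|A|$ samples are needed for each one that lands in $A$.

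One might hope to bring this ratio down to a constant by rounding more finely, or more cleverly, while keeping the weights polynomial. This is impossible.

**Corollary 13** *There is an absolute constant $c'>0$ with the following property. For every fixed $K\ge1$ and all large $n$, there is a knapsack instance $A$ on $n$ items such that every LTF $B\supseteq A$ of weight at most $n^K$ has $|B|>n^{c'/K}|A|$.*

**Proof:** Let $c'=\min\{c/2,1/400\}$ and apply Theorem 2(b) with $1+\epsilon=n^{c'/K}$. The LTF constructed there has positive weights, so it is a knapsack instance. Its outer relative $\epsilon$-approximators have weight at least $n^{2K}$. ■

Similarly, Theorem 1 shows that the method of [16] cannot give a fully polynomial multiplicative scheme by substituting relative approximators for additive ones. The weights, and hence the full dynamic programming table, would have size $n^{\Omega(1/\sqrt\epsilon)}$.

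These limits apply to replacing the instance by a single low-weight inequality with nearly the same solutions. They do not apply to the deterministic approximation scheme of [10], which rounds the counts instead.

## 6. Conclusion

Under additive error, the cost of accuracy separates from the cost of dimension. Under relative error it does not, although quasipolynomial weights suffice for every constant accuracy.

Two gaps remain. For one-sided approximators with small $\epsilon$, is the worst-case number of bits per weight $\Theta(\epsilon^{-1}\log^2n)$? This would follow if the dimension $D$ in Section 4 could be reduced to $O((\log n)/\epsilon)$. For two-sided approximators, does weight $n^{F(\epsilon)}$ suffice for some function $F$? By Theorem 1, any such $F$ is $\Omega(1/\sqrt\epsilon)$.
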